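\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dz}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Optimal Approximation of Neural Networks by Formulae in Many-Valued Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formulae in \Luka many-valued (MV) logic express exactly the ReLU networks with integer weights. We determine how well they approximate all other ReLU networks. If a network $[0,1]^n\to[0,1]$ with real weights is not equivalent to a formula, then the least root-mean-square error of a formula of length $L$ has exact order $L^{-n/(n+2)}$. This rate holds in $L^p$ for all $p<n+2$, and the exponent becomes $n/p$ for larger $p$. Accuracy $\eps$ outside a set of measure $\delta$ requires length of order $\eps^{-1-2/n}\delta^{-1/n}$, and we attain this up to a power of $\log(1/\delta)$. Since the rate improves with $n$, the shortest approximating formulae must contain even those inputs that the network ignores.
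\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{A}{logical} formula is a useful description of a trained neural network only if it is both faithful and short. Zhang and B\"olcskei~\cite{ZB} gave an algorithm that converts a ReLU network $\Phi:[0,1]^n\to[0,1]$ with integer weights into an equivalent formula of \Luka infinite-valued logic, called MV logic below. They measure the outcome by its length, the number of variable occurrences. Training, however, produces non-integer weights. For these, \cite{ZB} passes to larger logics with infinitely many additional connectives, which divide by integers or multiply by real numbers. The weights then reappear as numerical parameters inside the formula.

We ask how far extraction can be carried without enlarging the logic. Every formula takes the value $0$ or $1$ at the vertices of the cube, so already $x_1/2$ can be neither expressed nor uniformly approximated. What remains is approximation on most inputs, or on average, and this raises two questions:
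\begin{enumerate}
\item How long must a formula in MV logic be to approximate a network with real weights to a given accuracy?
\item How does the answer depend on the weights and on the number of inputs?
\end{enumerate}
Suppose that $\Phi$ is not equivalent to a formula. We answer the first question by proving that accuracy $\eps$ outside a set of measure $\delta$ requires length
\[
\Omega\big(\eps^{-1-2/n}\,\delta^{-1/n}\big),
\]
and by constructing formulae that meet this bound up to a power of $\log(1/\delta)$ (Theorem~\ref{thm:main}). There is no logarithmic loss in $\eps$. As a consequence, the least $L^p$ error at length $L$ is $\Theta(L^{-n/(n+2)})$ for $1\le p<n+2$ (Theorem~\ref{thm:Lp}). The lower bounds concern all formulae, and hence every extraction algorithm.

As to the second question, the architecture and the weights affect only the constants. The weight $1/2$ is as costly as any irrational weight. The number of inputs matters in an unexpected direction: the more inputs there are, the faster the error decays. For root-mean-square error $\eps$, the function $x_1/2$ needs length $\Theta(\eps^{-3})$ if only $x_1$ may be used, but $\Theta(\eps^{-2})$ if an irrelevant second input is available.

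Several classical ideas enter the proofs. The lower bound writes a formula as a difference of convex functions, as is done for networks in tropical geometry~\cite{ZNL}, and applies Aleksandrov's gradient-image argument~\cite{Gut} near many rational points at once. The construction uses Minkowski's geometry of numbers~\cite{Cas}, random isolation in the manner of Valiant and Vazirani~\cite{VV}, and the description of division by a quantified variable~\cite{AM}. To our knowledge, no bounds on the length of approximating formulae were previously available. Section~\ref{sec:review} discusses the closest work.

\section{MV Logic and Approximation}\label{sec:basic}

MV terms are built from the constant $0$ and variables by the operations $x\oplus y=\min\{1,x+y\}$ and $\lnot x=1-x$ on $[0,1]$, see~\cite{CDM}. We use the same symbol for a term and its truth function. The length $\ell(\tau)$ of $\tau$ is its number of variable occurrences. We abbreviate $1:=\lnot0$ and
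\begin{align*}
x\ominus y&:=\lnot(\lnot x\oplus y)=\max\{0,x-y\}, & x\odot y&:=x\ominus\lnot y=\max\{0,x+y-1\},\\
x\vee y&:=(x\ominus y)\oplus y=\max\{x,y\}, & x\wedge y&:=y\ominus(y\ominus x)=\min\{x,y\}.
\end{align*}
In the second line, $x$ occurs once and $y$ twice. The maximum or minimum of any number of terms therefore costs at most twice the sum of their lengths. We write $[k]\tau$ for the $k$-fold $\oplus$-sum of $\tau$, with $[0]\tau:=0$. Its value is $\min\{1,k\tau\}$. By induction, a term of length $L$ is $L$-Lipschitz with respect to the maximum norm.

\begin{theorem}[McNaughton~\cite{McN}]\label{thm:McN}
A function $[0,1]^n\to[0,1]$ is the truth function of an MV term if and only if it is continuous and piecewise linear, with finitely many affine pieces, all with integer coefficients.
\end{theorem}

Such functions are called McNaughton functions. A ReLU network is a composition of affine maps with real coefficients and of componentwise applications of $t\mapsto\max\{0,t\}$. We shall only use that it is continuous and piecewise linear with finitely many pieces.

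\begin{definition}
A term $\tau$ in $x_1,\dots,x_n$ is an $(\eps,\delta)$-approximation of a measurable function $f:[0,1]^n\to[0,1]$ if
\[
\vol\{x\in[0,1]^n:|\tau(x)-f(x)|>\eps\}\le\delta ,
\]
where $\vol$ is Lebesgue measure. The least length of such a term is denoted by $L_f(\eps,\delta)$.
\end{definition}

Throughout, $n\ge1$ is fixed,
\[
\alpha:=1+2/n,\qquad \Lambda=\Lambda(\delta):=\log_2(2/\delta),\qquad \sigma(t):=\min\{1,\max\{0,t\}\},
\]
$|\cdot|$ is the Euclidean norm, and $\dz{t}$ is the distance from $t\in\R$ to the nearest integer. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and, where these are present, on the network $\Phi$, the function $f$, and the exponent $p$.

\section{Approximate extraction of formulae in MV logic from ReLU networks}\label{sec:upper}

\begin{theorem}\label{thm:main}
Let $\Phi:[0,1]^n\to[0,1]$ be a ReLU network with real weights. For all $\eps,\delta\in(0,1)$,
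\begin{equation}\label{eq:upper}
L_\Phi(\eps,\delta)\le C\,\eps^{-1-2/n}\,\delta^{-1/n}\,\Lambda(\delta)^{\kappa},
\end{equation}
where $\kappa$ depends only on $n$. Conversely, if $\Phi$ is not a McNaughton function, then for all $\eps,\delta\in(0,c]$,
\begin{equation}\label{eq:lower}
L_\Phi(\eps,\delta)\ge c\,\eps^{-1-2/n}\,\delta^{-1/n}.
\end{equation}
\end{theorem}

We prove \eqref{eq:upper} in this section and \eqref{eq:lower} in the next.

A heuristic example indicates where the exponent comes from. To approximate the constant $1/2$, take the maximum of $\dz{m\cdot x}$ over all $m\in\Z^n$ with $|m|\le M$. These are about $M^n$ numbers in $[0,1/2]$, so one expects an error $\eps\approx M^{-n}$ at a typical point. Each of them has a term of length $O(M^2)$, which gives a total of $M^{n+2}\approx\eps^{-\alpha}$. The actual construction has to control the exceptional set and to produce arbitrary real coefficients. It has four steps.

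\textit{Step 1}: Generate truth values of a prescribed small size. The building blocks are sawtooth functions in arbitrary integer directions.

\begin{lemma}\label{lem:saw}
For every $m\in\Z^n$, the function $x\mapsto\dz{m\cdot x}$ has a term of length at most $C|m|^2$.
\end{lemma}

For $n=1$ and $m$ a power of two, this is the order of length obtained for the sawtooth in~\cite{ZB}. If $0<\dz{m\cdot x}\le\eps$, then adding about $\eps/\dz{m\cdot x}$ copies of this term produces a value of order $\eps$ at $x$. We therefore need a short vector $m$ for which $\dz{m\cdot x}$ is small, but not too small.

\begin{lemma}\label{lem:dio}
Let $\eps,\delta\in(0,1)$. Put $\mu:=\frac13(\delta/(8\eps))^{1/n}$ and $L_0:=C\eps^{-\alpha}\delta^{-1/n}\Lambda$ with $C$ sufficiently large. All $x\in[0,1]^n$ outside a set of measure at most $\delta/2$ have the following properties:
\begin{enumerate}
\item[(a)] $\dz{m\cdot x}>\eps$ for all $m\in\Z^n$ with $0<|m|\le\mu$;
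\item[(b)] some $m_0\in\Z^n$ with $\mu<|m_0|\le C\mu/\delta$ satisfies $|m_0|^2/L_0\le\dz{m_0\cdot x}\le\eps/2$.
\end{enumerate}
\end{lemma}

The vector $m_0$ depends on $x$. Taking minima over random sets of vectors reduces the number of alternatives to a quantity that does not depend on $\eps$.

\begin{lemma}\label{lem:ruler}
For $\eps,\delta\in(0,1)$, there is a family $\mathcal U$ of at most $C\Lambda^4$ terms, each of length at most $C\eps^{-\alpha}\delta^{-1/n}\Lambda$, such that for all $x$ outside a set of measure at most $\delta$, some $u\in\mathcal U$ satisfies $\eps/2\le u(x)\le\eps$.
\end{lemma}

These three lemmata are proved in Appendices~\ref{app:saw}--\ref{app:ruler}.

\textit{Step 2}: Divide by integers. The values from Step 1 serve as step sizes in a search around a rough estimate of the quotient.

\begin{lemma}\label{lem:div}
Let $d,B\ge1$ be integers, let $\eta>0$, let $w,y$ be terms, and let $\mathcal U$ be a family of $N\ge1$ terms of length at most $L$. There is a term $y'$ with
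\[
\ell(y')\le 48\,dBN\big(\ell(w)+\ell(y)+BL\big)
\]
such that $|y'-w/d|\le\eta$ at every point at which $|y-w/d|\le B\eta$ and some $u\in\mathcal U$ has its value in $[\eta/2,\eta]$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma$ range over the terms $y\oplus[t]u$ and $y\ominus[t]u$, with $u\in\mathcal U$ and $0\le t\le2B$. There are at most $6BN$ of them, their lengths are at most $\ell(y)+2BL$, and their values are $\sigma(y\pm tu)$. The term
\[
y':=\bigvee_\gamma\Big(\gamma\wedge\big(w\ominus[d-1]\gamma\big)\Big)
\]
satisfies the length bound. The expression in the outer brackets equals $\gamma$ if $\gamma\le w/d$, and is at most $w/d$ otherwise. Now consider a point and a term $u$ as in the statement. The values $\sigma(y+tu)$, $t=-2B,\dots,2B$, begin at or below $w/d$, end at or above $w/d$, and increase in steps of at most $\eta$. One of them lies in $[w/d-\eta,w/d]$, and hence so does $y'$.
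\end{IEEEproof}

Gaining a factor $B$ in accuracy thus takes a number of copies of $y$ that is linear in $B$. This is affordable, because we expect $y$ to be shorter by the factor $B^{\alpha}$, and $\alpha>1$.

\textit{Step 3}: Multiply by real numbers. Rounding a real number to a fraction and applying Step 2 would be too costly, as the length grows with the denominator. Instead, we treat one digit at a time in a base $Q$, chosen so that division by $Q$ splits into a few divisions by much smaller integers.

\begin{lemma}\label{lem:scalar}
There are $C$ and $\kappa$, depending only on $n$, such that
$L_{rz}(\eps,\delta)\le C\eps^{-\alpha}\delta^{-1/n}\Lambda^\kappa$
for all $r\in[0,1]$, $z\in\{1,x_1,\dots,x_n\}$, $\eps>0$, and $\delta\in(0,1)$.
\end{lemma}

\begin{IEEEproof}
Fix $z$ and let $A(\eps,\delta):=\sup_{r\in[0,1]}L_{rz}(\eps,\delta)$. For $\eps\ge1$, the term $0$ shows that $A(\eps,\delta)=0$. We derive a recursion for $\eps<1$.

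Let $k:=2n$, let $q\ge4$ be an integer to be chosen later, and put $Q:=q\binom{q+k}{k}$ and $\beta_j:=(-1)^j\binom kj$. Then $Q\ge q$ and $cq^{k+1}\le Q\le Cq^{k+1}$. Moreover,
\begin{equation}\label{eq:partial}
\frac1Q=\int_0^1t^{q-1}(1-t)^k\,dt=\sum_{j=0}^k\frac{\beta_j}{q+j}.
\end{equation}
Given $r\in[0,1]$, write $Qr=a+r'$ with $a\in\Z$ and $0\le r'<1$. Let $a_j\in\{0,\dots,q+j-1\}$ be the remainder of $a$ modulo $q+j$. By \eqref{eq:partial},
\begin{equation}\label{eq:digit}
r=b+\sum_{j=0}^k\beta_j\,\frac{a_j+r'}{q+j}
\end{equation}
for an integer $b$. All the fractions in \eqref{eq:digit} lie in $[0,1)$, so $|b|\le2^k+1$. Set
\[
\delta':=\frac{\delta}{2k+4},\qquad \eta:=\frac{\eps}{2^{k+1}(q+k)},\qquad B:=2^{k+1}(q+k)Q,
\]
so that $B\eta=Q\eps$.

Choose $(Q\eps/2,\delta')$-approximations
\[
w\ \text{ of }\ r'z,\qquad y_j\ \text{ of }\ \frac{z}{q+j},\qquad \tilde y_j\ \text{ of }\ \frac{r'z}{q+j}\qquad(0\le j\le k),
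\]
each of length at most $A(Q\eps/2,\delta')$. Let $\mathcal U$ be the family of Lemma~\ref{lem:ruler} for the parameters $(\eta,\delta')$. The $2k+4$ exceptional sets have total measure at most $\delta$, and the following estimates hold outside their union. We have
\[
\Big|y_j-\frac{z}{q+j}\Big|\le B\eta,\qquad \Big|\tilde y_j-\frac{w}{q+j}\Big|\le B\eta .
\]
Lemma~\ref{lem:div} provides terms $y_j'$ and $\tilde y_j'$ within $\eta$ of $z/(q+j)$ and $w/(q+j)$, respectively. Hence $s_j:=[a_j]y_j'\oplus\tilde y_j'$ is within $(q+k)\eta$ of $(a_jz+w)/(q+j)\in[0,1]$. Define
\[
\tau:=\sigma\Big(bz+\sum_{j=0}^k\beta_js_j\Big).
\]
By \eqref{eq:partial} and \eqref{eq:digit}, the argument of $\sigma$ is within $2^k(q+k)\eta=\eps/2$ of
\[
bz+\sum_{j=0}^k\beta_j\,\frac{a_jz+w}{q+j}=rz+\frac{w-r'z}{Q},
\]
and this is within $\eps/2$ of $rz$. Thus $\tau$ is an $(\eps,\delta)$-approximation of $rz$.

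Since $b$ and the $\beta_j$ are bounded in terms of $n$, Theorem~\ref{thm:McN} expresses $\tau$ as a term of length at most $C$ in $z,s_0,\dots,s_k$. It therefore consists of at most $C$ copies of $z$ and at most $Cq$ copies of the terms $y_j',\tilde y_j'$. As $\alpha\le3$, each of the latter has length at most
\[
CqB\Lambda^4\big(A(Q\eps/2,\delta')+Bq^3\eps^{-\alpha}\delta^{-1/n}\Lambda\big).
\]
Using $B\le CqQ\le Cq^{k+2}$, we arrive at
\begin{equation}\label{eq:rec}
A(\eps,\delta)\le C_1q^3Q\Lambda^4A(Q\eps/2,\delta')+C_1q^{2k+9}\Lambda^5\eps^{-\alpha}\delta^{-1/n},
\end{equation}
where $C_1$ depends only on $n$.

Put $\kappa:=4(2k+9)+5$ and $q:=q_0\lceil\Lambda^4\rceil$ for an integer $q_0\ge4$. Let $F(\eps,\delta):=C_2\eps^{-\alpha}\delta^{-1/n}\Lambda(\delta)^\kappa$. We prove by induction on $i\ge0$ that $A\le F$ for all $\eps\ge2^{-i}$ and all $\delta$. The case $i=0$ was noted above. In the induction step, the hypothesis applies to $Q\eps/2\ge2\eps$. Since $\Lambda(\delta')\le C\Lambda(\delta)$ and $Q^{1-\alpha}=Q^{-2/n}\le Cq^{-4}$, the first summand in \eqref{eq:rec} is at most
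\[
C_3\,q^{-1}\Lambda^4F(\eps,\delta)\le (C_3/q_0)F(\eps,\delta),
\]
where $C_3$ depends on neither $q_0$ nor $C_2$. Choose $q_0\ge2C_3$, and then $C_2:=2C_1(2q_0)^{2k+9}$. Both summands in \eqref{eq:rec} are then at most $F(\eps,\delta)/2$.
\end{IEEEproof}

\textit{Step 4}: Assemble the network. A continuous piecewise linear function on the cube is a maximum of minima of finitely many affine functions~\cite{Ovc}. Since $\Phi$ takes values in $[0,1]$, we may apply $\sigma$ to each of these. Split every affine coefficient into its integer and fractional parts. Theorem~\ref{thm:McN} then gives an MV term $\tau_0$ with
\[
\Phi(x)=\tau_0(x_1,\dots,x_n,r_1z_1,\dots,r_sz_s),
\]
where $s\ge1$, $r_i\in[0,1)$, and $z_i\in\{1,x_1,\dots,x_n\}$. Let $\ell_0:=\max\{1,\ell(\tau_0)\}$. Replace each $r_iz_i$ by an $(\eps/\ell_0,\delta/s)$-approximation from Lemma~\ref{lem:scalar}. As $\tau_0$ is $\ell_0$-Lipschitz, the result is an $(\eps,\delta)$-approximation of $\Phi$. This proves \eqref{eq:upper}.

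\section{A lower bound for all extraction algorithms}\label{sec:lower}

Call a measurable function $f:[0,1]^n\to[0,1]$ \emph{nonintegral} if it is continuously differentiable near some interior point at which its tangent affine function has a non-integer coefficient. The constant term counts as a coefficient. A ReLU network that is not a McNaughton function has a full-dimensional linear piece with a non-integer coefficient, and so is nonintegral. Hence \eqref{eq:lower} is a special case of the following result.

\begin{theorem}\label{thm:lower}
If $f$ is nonintegral, then $L_f(\eps,\delta)\ge c\,\eps^{-\alpha}\delta^{-1/n}$ for all $\eps,\delta\in(0,c]$.
\end{theorem}

At a rational point with denominator $q$, every term takes a value in $\frac1q\Z$. This forces errors at many well-separated points.

\begin{lemma}\label{lem:points}
Let $f$ be nonintegral. There are $c_1>0$ and a closed cube $U\subset(0,1)^n$, with $f$ continuously differentiable on a neighborhood of $U$, such that the following holds for all sufficiently small $\eps$. There is a set $R\subset U$ of at least $c_1\eps^{-n-1}$ points, at pairwise distance at least $c_1\eps^{1+1/n}$, such that $|\tau(\xi)-f(\xi)|\ge10\eps$ for all $\xi\in R$ and all MV terms $\tau$.
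\end{lemma}

The proof is in Appendix~\ref{app:points}. To confine such an error to a small neighborhood, a term has to bend sharply there. We show that all these bends draw on a common budget of order $\ell(\tau)^n$. The budget comes from the decomposition of~\cite{ZNL}, with the length kept track of.

\begin{lemma}\label{lem:dc}
For every term $\tau$ of length $L$, there are convex $L$-Lipschitz functions $P^+,P^-:\R^n\to\R$ with $\tau=P^+-P^-$ on $[0,1]^n$.
\end{lemma}

\begin{IEEEproof}
Start from $0=0-0$ and $x_i=x_i-0$, and use induction with
\begin{align*}
\lnot\tau&=(1+P^-)-P^+,\\
\tau_1\oplus\tau_2&=(P_1^++P_2^+)-\max\{P_1^++P_2^+-1,\;P_1^-+P_2^-\}.
\end{align*}
\end{IEEEproof}

The cost of one bend is given by a classical estimate that goes back to Aleksandrov (see~\cite{Gut}) and Mahler~\cite{Mah}. Appendix~\ref{app:alex} contains a short proof.

\begin{lemma}\label{lem:alex}
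Let $h:\R^n\to[0,\infty)$ be a convex function that vanishes at some point, let $\eps>0$, and suppose that $S:=\{h<\eps\}$ is bounded. There is an open set $G\subset\R^n$, consisting of subgradients of $h$ at points of $S$, with $\vol(S)\vol(G)\ge(2\eps)^n/(n!)^2$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $\tau$ have length $L$, and suppose that $E:=\{|\tau-f|>\eps\}$ has measure at most $\delta$. Take $R$ and $P^\pm$ from Lemmata~\ref{lem:points} and~\ref{lem:dc}, and put
\[
\lambda:=\max\{L,\,4c_1^{-2}\eps^{-\alpha}\},\qquad H(x):=P^+(x)+P^-(x)+\lambda|x|^2 .
\]
For $\xi\in R$, subtract from $P^\pm$ a supporting affine function at $\xi$. This gives convex functions $P_\xi^\pm\ge0$ that vanish at $\xi$. Let
\[
h_\xi(x):=P_\xi^+(x)+P_\xi^-(x)+\lambda|x-\xi|^2,\qquad S_\xi:=\{h_\xi<\eps\}.
\]
The convex set $S_\xi$ lies in the open ball about $\xi$ of radius $\sqrt{\eps/\lambda}\le\frac12c_1\eps^{1+1/n}$. These sets are therefore pairwise disjoint. For small $\eps$, they lie in $[0,1]^n$, and $|f-f(\xi)|\le\eps$ on $S_\xi$.

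We first show that a fixed proportion of each $S_\xi$ belongs to $E$. On $[0,1]^n$, the function $a:=\tau-P_\xi^++P_\xi^--f(\xi)$ is affine. It satisfies $|a(\xi)|\ge10\eps$, and $|\tau-f-a|\le2\eps$ on $S_\xi$. If $x\in S_\xi\setminus E$, then $|a(x)|\le3\eps$. Hence $|a|\ge7\eps/2$ at the midpoint $(x+\xi)/2$, which consequently lies in $S_\xi\cap E$. It follows that $\vol(S_\xi\setminus E)\le2^n\vol(S_\xi\cap E)$, and so
\begin{equation}\label{eq:sumS}
\sum_{\xi\in R}\vol(S_\xi)\le(2^n+1)\delta .
\end{equation}

Next, $H-h_\xi$ is affine. After a translation, Lemma~\ref{lem:alex} therefore yields an open set $G_\xi$ of subgradients of $H$ at points of $S_\xi$, with $\vol(S_\xi)\vol(G_\xi)\ge c\eps^n$. Since $H$ is strictly convex, distinct points have no subgradient in common, so the sets $G_\xi$ are pairwise disjoint. They lie in the ball about the origin of radius $2L+2\lambda\sqrt n$. Thus
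\begin{equation}\label{eq:sumG}
\sum_{\xi\in R}\vol(G_\xi)\le C\lambda^n .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:sumS}, and \eqref{eq:sumG},
\[
c\,\eps^{-2n-2}\eps^n\le\Big(\sum_{\xi\in R}\sqrt{\vol(S_\xi)\vol(G_\xi)}\Big)^2\le C\delta\lambda^n .
\]
Hence $\lambda\ge c_2\eps^{-\alpha}\delta^{-1/n}$ for a constant $c_2>0$. If $\delta$ is so small that $c_2\delta^{-1/n}>4c_1^{-2}$, this forces $\lambda=L$.
\end{IEEEproof}

\section{Existing results on term length and on non-integer coefficients}\label{sec:review}

Earlier work on the construction and length of MV terms concerns exact representation. Mundici~\cite{Mun} gave a constructive proof of Theorem~\ref{thm:McN}. Aguzzoli studied the length of terms in one variable~\cite{Ag98}, and the relation between the length of a term and the denominators of its countermodels~\cite{Ag06}. Zhang and B\"olcskei~\cite{ZB} compare the lengths produced by several extraction algorithms. These length bounds do not apply to functions with non-integer coefficients.

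Such functions have been handled by adding to the logic. One can add connectives for division~\cite{Ger} or for real scalars~\cite{DL}, which is the route taken in~\cite{ZB}. One can add truth constants and rescale the values, as Heiman, Kuusisto, and Turunen do~\cite{HKT}. Aguzzoli and Mundici~\cite{AM} obtain a Weierstrass theorem by admitting one quantified variable. Preto and Finger~\cite{PF} represent rational networks in polynomial size by means of auxiliary variables whose values are fixed by side constraints. Theorem~\ref{thm:main} gives the price of doing without all of these devices. In particular, Step 2 replaces the quantifier in $w/d=\max_{0\le t\le1}\min\{t,w-(d-1)t\}$ by a finite search over values computed from the inputs.

A classical analogue is approximation by polynomials with integer coefficients~\cite{Fer}, where arithmetic conditions at special points also obstruct uniform approximation. In our setting every rational point imposes a condition, and their combined effect determines the rate.

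\section{More variables yield shorter formulae}\label{sec:Lp}

\subsection{Approximation rates in $L^p$}

Let $e_p(\Phi,L)$ be the infimum of $\|\tau-\Phi\|_{L^p([0,1]^n)}$ over all terms $\tau$ in $x_1,\dots,x_n$ of length at most $L$.

\begin{theorem}\label{thm:Lp}
Let $\Phi:[0,1]^n\to[0,1]$ be a ReLU network that is not a McNaughton function. For all $L\ge2$,
\begin{align*}
cL^{-n/(n+2)}&\le e_p(\Phi,L)\le CL^{-n/(n+2)}, &&1\le p<n+2,\\
cL^{-n/p}&\le e_p(\Phi,L)\le CL^{-n/p}(\log_2L)^C, &&n+2\le p<\infty .
\end{align*}
\end{theorem}

\begin{IEEEproof}
Suppose that $\|\tau-\Phi\|_p\le e$, with $e>0$ small. By Markov's inequality, $\tau$ is an $(\eps,\delta)$-approximation whenever $\eps^p\delta=e^p$. Fixing $\delta$ at a small constant in \eqref{eq:lower} gives $\ell(\tau)\ge ce^{-\alpha}$. Fixing $\eps$ instead gives $\ell(\tau)\ge ce^{-p/n}$. This proves both lower bounds.

For the upper bounds, we correct an accurate term by successively coarser but more reliable ones. Let $\eps\in(0,1/2)$ and $\beta\ge1$, and let $J$ be the least integer with $2^J\eps\ge1$. For $0\le j\le J$, put $\eps_j:=2^j\eps$ and $\delta_j:=2^{-\beta j}/4$. By \eqref{eq:upper} and Lemma~\ref{lem:scalar}, choose $(\eps_j/4,\delta_j)$-approximations $\tau_j$ of $\Phi$ and $u_j$ of the constant $\eps_j/2$. Outside a set $E_j$ of measure at most $2\delta_j$,
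\[
\Phi-\eps_j\le\tau_j\ominus u_j\le\Phi\le\tau_j\oplus u_j\le\Phi+\eps_j .
\]
Define $\gamma_0:=0$ and $\gamma_{j+1}:=(\gamma_j\vee(\tau_j\ominus u_j))\wedge(\tau_j\oplus u_j)$. Outside $E_j$, we have $|\gamma_{j+1}-\Phi|\le\min\{\eps_j,|\gamma_j-\Phi|\}$. The error of $\gamma:=\gamma_{J+1}$ can therefore exceed $\eps_j$ only on $E_j\cup\dots\cup E_J$, a set of measure at most $2^{-\beta j}$. Also, $\gamma_j$ occurs only once in $\gamma_{j+1}$. It follows that
\[
\|\gamma-\Phi\|_p^p\le C\eps^p\sum_{j=0}^J2^{(p-\beta)j},\qquad
\ell(\gamma)\le C\eps^{-\alpha}\sum_{j=0}^J2^{(\beta-n-2)j/n}(j+1)^\kappa ,
\]
with constants that may depend on $\beta$. If $p<n+2$, take $\beta:=(p+n+2)/2$. Both sums are then bounded, so the error is $O(\eps)$ and the length is $O(\eps^{-\alpha})$. If $p\ge n+2$, take $\beta:=p$. The error is then $O(\eps J^{1/p})$ and the length is $O(\eps^{-p/n}J^{\kappa+1})$. Choosing $\eps$ in terms of $L$ completes the proof.
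\end{IEEEproof}

\subsection{Inputs that the network ignores}

One might expect a shortest logical description of a network to mention only the inputs on which the network depends. For approximate descriptions, the opposite is true.

\begin{corollary}\label{cor:dummy}
Let $n\ge2$, and let $\Phi$ be as in Theorem~\ref{thm:Lp} and independent of $x_n$. As $\eps\to0$, the shortest terms with $L^2$ error at most $\eps$ have length $\Theta(\eps^{-1-2/n})$, while the shortest such terms without $x_n$ have length $\Theta(\eps^{-1-2/(n-1)})$. In particular, for small $\eps$, every shortest term contains $x_n$.
\end{corollary}

\begin{IEEEproof}
As a function of $x_1,\dots,x_{n-1}$, the network $\Phi$ is still not a McNaughton function. Apply Theorem~\ref{thm:Lp} with $p=2$ in dimensions $n$ and $n-1$.
\end{IEEEproof}

The construction shows what the extra inputs are used for. They increase the supply of short integer vectors $m$ in Step 1, and so make small truth values cheaper to produce. The presence of a variable in a shortest extracted formula is therefore no evidence that the network uses it.

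\section{Extensions and Limitations}

Theorem~\ref{thm:lower} is not tied to the ReLU nonlinearity. It applies, for example, to every continuously differentiable function that is not affine, and hence to non-affine networks with smooth activation functions. It also remains valid if $\vee$ and $\wedge$ are primitive connectives whose arguments are counted only once. Indeed, Lemma~\ref{lem:dc} extends by
\[
\tau_1\vee\tau_2=\max\{P_1^++P_2^-,\,P_2^++P_1^-\}-(P_1^-+P_2^-)
\]
and $\tau_1\wedge\tau_2=\lnot(\lnot\tau_1\vee\lnot\tau_2)$.

All our bounds are asymptotic for a fixed network, and we have not optimized the constants, which are large. We do not know whether the factor $\Lambda^\kappa$ in \eqref{eq:upper}, or the logarithmic factor for $p\ge n+2$, can be removed.

\appendices

\section{Proof of Lemma~\ref{lem:saw}}\label{app:saw}

For $a\in\{-1,0,1\}$, let $\phi_a(t):=\dz{t-a\dz{t}}$, so that $\phi_0(t)=\dz{t}$. These three functions are $1$-periodic, $2$-Lipschitz, and piecewise linear with integer coefficients, and they vanish on $\Z$. At every $t$, one of $\phi_1(t)$ and $\phi_{-1}(t)$ is zero. Each $\phi\in\{\phi_{-1},\phi_0,\phi_1\}$ obeys the addition law
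\begin{equation}\label{eq:add}
\phi(s+t)=\min_{a,b\in\{-1,1\}}\Big\{\phi\big(a\phi_0(s)+b\phi_0(t)\big)+2\phi_a(s)+2\phi_b(t)\Big\}.
\end{equation}
To see this, note that the distance modulo $1$ between $s+t$ and $a\phi_0(s)+b\phi_0(t)$ is at most $\phi_a(s)+\phi_b(t)$. Every expression in the minimum is thus at least $\phi(s+t)$, with equality when $\phi_a(s)=\phi_b(t)=0$.

Truncated at $1$, the right-hand side of \eqref{eq:add} is a McNaughton function of the six quantities $\phi_a(s),\phi_a(t)$. Let $\omega(m)$ be the least integer such that all three functions $\phi_a(m\cdot x)$ have terms of length at most $\omega(m)$. Theorem~\ref{thm:McN} yields an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:omega}
\omega(m+m')\le C_0\max\{\omega(m),\omega(m')\}.
\end{equation}

Fix an integer $K$ with $K^2\ge4C_0$. There are only finitely many distinct functions $\sigma(m'\cdot x-b)$ with $m'\in\Z^n$, $|m'|_\infty\le K$, and $b\in\Z$, so they all have terms of length at most $C$. The identities $\sigma(2t)=\sigma(t)\oplus\sigma(t)$ and $\sigma(2t-1)=\sigma(t)\odot\sigma(t)$ then give terms of length at most $C2^j$ for $\sigma(2^jm'\cdot x-b)$. For $t=2^jm'\cdot x$, we have
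\[
\phi(t)=\bigoplus_{b\in\Z,\ |b|\le nK2^j}\phi(\sigma(t-b)),
\]
because only the summand with $b=\lfloor t\rfloor$ can be nonzero. Since $\phi$ restricted to $[0,1]$ is a McNaughton function, we obtain $\omega(2^jm')\le C_14^j$ for a constant $C_1$.

We now prove $\omega(m)\le C_0C_1|m|_\infty^2$ by induction on $|m|_\infty$. The case $m=0$ is trivial. For $m\ne0$, let $j\ge0$ be minimal with $|m|_\infty\le K2^j$. If $j=0$, then $\omega(m)\le C_1$. Otherwise, $2^j<2|m|_\infty/K\le|m|_\infty$. Write $m=2^jm'+m''$ with $|m'|_\infty\le K$ and $|m''|_\infty<2^j$. By \eqref{eq:omega} and the induction hypothesis,
\[
\omega(m)\le C_0^2C_14^j\le\frac{4C_0}{K^2}\,C_0C_1|m|_\infty^2\le C_0C_1|m|_\infty^2 .
\]

\section{Proof of Lemma~\ref{lem:dio}}\label{app:dio}

We use the standard fact that, for linearly independent integer vectors $m_i$ and uniformly distributed $x\in[0,1]^n$, the numbers $m_i\cdot x$ modulo $1$ are independent and uniformly distributed. There are at most $(3\mu)^n$ nonzero integer vectors with $|m|\le\mu$. Hence (a) fails on a set of measure at most $2\eps(3\mu)^n=\delta/4$.

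Fix $x$ and let $\mathcal B:=\{m\in\Z^n:\dz{m\cdot x}\le\eps/2\}$. By Dirichlet's approximation theorem, $\mathcal B$ contains a nonzero multiple of every standard basis vector. For $i=1,\dots,n$, let $m_i$ be a shortest vector of $\mathcal B$ outside the span of $m_1,\dots,m_{i-1}$. We claim that
\begin{equation}\label{eq:mink}
|m_1|\cdots|m_n|\le C/\eps .
\end{equation}
The argument follows the usual proof of Minkowski's second theorem for the ball. Let $b_1,\dots,b_n$ be the orthonormal basis obtained from $m_1,\dots,m_n$ by the Gram--Schmidt procedure, and let
\[
\mathcal E:=\Big\{y\in\R^n:\sum_{i=1}^n\frac{(y\cdot b_i)^2}{|m_i|^2}<1\Big\}.
\]
If $0\ne m\in\mathcal B$ and $j$ is the largest index with $m\cdot b_j\ne0$, then $|m|\ge|m_j|\ge\dots\ge|m_1|$, so $m\notin\mathcal E$. The symmetric convex set $\{(y,t):y\in\mathcal E,\ |y\cdot x+t|<\eps/2\}\subset\R^{n+1}$ therefore contains no nonzero integer point. By Minkowski's convex body theorem~\cite{Cas}, its volume $\eps\vol(\mathcal E)$ is at most $2^{n+1}$. This proves \eqref{eq:mink}.

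Suppose that $x$ satisfies (a). Then $|m_i|>\mu$ for all $i$, and \eqref{eq:mink} gives
\begin{equation}\label{eq:range}
\mu<|m_i|\le C\eps^{-1}\mu^{1-n}\le C\mu/\delta .
\end{equation}
If (b) fails, it follows that $\dz{m_i\cdot x}<|m_i|^2/L_0$ for all $i$.

We take a union bound over all linearly independent tuples satisfying \eqref{eq:mink} and \eqref{eq:range}. For one such tuple, the last event has measure at most $\prod_i(2|m_i|^2/L_0)\le C\eps^{-2}L_0^{-n}$. Group the tuples according to the integers $j_i\ge0$ with $2^{j_i}\le|m_i|<2^{j_i+1}$. By \eqref{eq:range}, there are at most $C\Lambda^n$ nonempty groups. By \eqref{eq:mink}, each contains at most $C\prod_i2^{nj_i}\le C\eps^{-n}$ tuples. The total measure is at most $C\Lambda^n\eps^{-n-2}L_0^{-n}$, which is at most $\delta/4$ if the constant in $L_0$ is large enough.

\section{Proof of Lemma~\ref{lem:ruler}}\label{app:ruler}

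For $M,K,D\in\{1,2,4,\dots\}$, consider the random term
\[
u_{M,K,D}:=[D]\bigwedge_{i=1}^K\dz{m_i\cdot x},
\]
where $m_1,\dots,m_K$ are independent and uniformly distributed in $\Omega:=\{m\in\Z^n:|m|_\infty\le2M\}$. By Lemma~\ref{lem:saw}, its length is at most $CDKM^2$. We shall show that, for each $x$ satisfying (a) and (b) of Lemma~\ref{lem:dio}, there is a triple with
\begin{equation}\label{eq:triple}
\mu<M\le C\mu/\delta,\qquad c\delta/\eps\le K\le C/\eps,\qquad D\le8\eps L_0/M^2,
\end{equation}
for which $[D]\bigwedge_i\dz{m_i\cdot x}$ lies in $[\eps/2,\eps]$ with probability at least $c$. Here $M$ and $K$ depend only on $x$, while $D$ may also depend on the sample.

Take $m_0$ from (b), put $s:=\dz{m_0\cdot x}$, and choose $M$ with $|m_0|\le M<2|m_0|$. Define
\begin{align*}
Z&:=\{m\in\Z^n:|m|_\infty\le M,\ \dz{m\cdot x}\le\eps/2\},\\
Y&:=\{m\in\Omega:\dz{m\cdot x}\le\eps\},\qquad Y':=\{m\in Y:\dz{m\cdot x}\ge s/2\}.
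\end{align*}
For $m\in Z$, both $m$ and $m+m_0$ belong to $Y$, and by the triangle inequality one of them belongs to $Y'$. Hence $\#Y'\ge\#Z/2$.

Next we use the standard pigeonhole argument for Bohr sets~\cite{TV}. Cover $\Omega$ by $4^n$ cubes of side $M$. Vectors $m$ in one cube for which $m\cdot x$ modulo $1$ lies in a given arc of length $\eps/2$ have their differences in $Z$, so there are at most $\#Z$ of them. Four such arcs cover $[-\eps,\eps]$, and at most $3/\eps$ cover the circle. Thus $\#Y\le4^{n+1}\#Z$ and $\#\Omega\le3\cdot4^n\#Z/\eps$. With $\theta:=\#Y/\#\Omega$, we obtain
\[
\#Y'\ge c\,\#Y,\qquad \theta\ge c\eps .
\]
By (a), distinct vectors $m$ for which $m\cdot x$ modulo $1$ lies in a given arc of length $\eps$ are more than $\mu$ apart. Since $M>\mu$, this gives $\#Y\le C(M/\mu)^n$, and so $\theta\le C\mu^{-n}\le C\eps/\delta$.

Choose $K$ with $1/(2\theta)<K\le1/\theta$. The probability that exactly one $m_i$ lies in $Y$, and that this one lies in $Y'$, is
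\[
K\theta(1-\theta)^{K-1}\,\#Y'/\#Y\ge c .
\]
In that event, $v:=\min_i\dz{m_i\cdot x}$ lies in $[s/2,\eps]$. The largest power of two $D$ with $Dv\le\eps$ satisfies $Dv\ge\eps/2$ and $1\le D\le2\eps/s\le8\eps L_0/M^2$. This proves the assertion about \eqref{eq:triple}.

For each pair $(M,K)$ allowed by \eqref{eq:triple}, draw $\lceil C\Lambda\rceil$ independent samples $(m_1,\dots,m_K)$. Let $\mathcal U$ consist of the resulting terms $u_{M,K,D}$ for all allowed values of $D$. Since $\eps L_0/\mu^2\le C\delta^{-3/n}\Lambda$, each of $M$, $K$, and $D$ has at most $C\Lambda$ possible values. Thus $\#\mathcal U\le C\Lambda^4$. By \eqref{eq:triple}, every member of $\mathcal U$ has length at most $CL_0$.

If the constant in the number of samples is large, then for each $x$ satisfying (a) and (b), the probability that no member of $\mathcal U$ has its value in $[\eps/2,\eps]$ is at most $\delta/2$. By Fubini's theorem, for some outcome this happens only on a set of such $x$ of measure at most $\delta/2$. Adding the exceptional set of Lemma~\ref{lem:dio} completes the proof.

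\section{Proof of Lemma~\ref{lem:points}}\label{app:points}

Let $F(m,q):=qf(m/q)$ for $q>0$ and $m/q\in[0,1]^n$. Where $f$ is differentiable,
\[
\nabla F(m,q)=\big(\nabla f(x),\,f(x)-x\cdot\nabla f(x)\big),\qquad x=m/q,
\]
is the coefficient vector of the tangent affine function at $x$. Since $f$ is nonintegral, there are a closed cube $U\subset(0,1)^n$, an index $i\le n+1$, an integer $a$, and $\gamma>0$ with the following properties: $f$ is continuously differentiable near $U$, and $\partial_iF\in[a+2\gamma,a+1-2\gamma]$ whenever $m/q\in U$.

Let $T$ be a large integer. There are at least $cT^{n+1}$ integer vectors $v=(m,q)$ with $T\le q<2T$ and with $m/q$ in the cube concentric with $U$ of half its side length. Along the segment from such a $v$ to $v+e_i$, where $e_i$ is the $i$-th standard basis vector, the quotient stays in $U$. Hence $\dz{F(v+e_i)-F(v)}\ge2\gamma$, and $\dz{F}\ge\gamma$ at one of the two endpoints. Consequently,
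\[
V:=\{(m,q)\in\Z^{n+1}:T\le q\le2T,\ m/q\in U,\ \dz{F(m,q)}\ge\gamma\}
\]
has at least $cT^{n+1}$ elements. The set $[0,1]\cap\frac1q\Z$ is closed under $\oplus$ and $\lnot$. For every term $\tau$ and every $(m,q)\in V$, we therefore have $q\tau(m/q)\in\Z$ and
\begin{equation}\label{eq:gap}
|\tau(m/q)-f(m/q)|\ge\gamma/(2T).
\end{equation}

The entries of the vectors in $V$ lie in $[1,2T]$. Thus at most $\sum_{s>s_0}(2T/s)^{n+1}\le(2T)^{n+1}/s_0$ of these vectors have greatest common divisor exceeding $s_0$. For a large constant integer $s_0$, this is at most half of $V$. The other vectors represent each point $m/q$ at most $s_0$ times. Hence $V$ represents at least $c_0T^{n+1}$ distinct points, for a constant $c_0>0$.

It remains to separate these points. Suppose that two distinct ones, $m/q$ and $m'/q'$, are within distance $\eta T^{-1-1/n}$. Then $w:=q'm-qm'$ is a nonzero integer vector with $|w|_\infty\le W:=4\eta T^{1-1/n}$. Fix $q$ and $q'$, and let $d:=\gcd(q,q')$. As $w\in d\Z^n$, we have $d\le W$, and there are at most $(3W/d)^n$ choices of $w$. Given $w$, each entry of $m$ is determined modulo $q/d$ and lies in $(0,q)$, which leaves at most $d^n$ choices of $(m,m')$. The total number of close pairs is therefore at most
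\[
(T+1)^2(3W)^n\le4(12\eta)^nT^{n+1}.
\]
Choose the constant $\eta>0$ so that this is at most $c_0T^{n+1}/2$, and delete one point from each close pair. With $T:=\lfloor\gamma/(20\eps)\rfloor$, the remaining points have the required number and separation, and \eqref{eq:gap} gives the required error.

\section{Proof of Lemma~\ref{lem:alex}}\label{app:alex}

After a translation, $h(0)=0$. Choose $v_1,\dots,v_n\in\overline S$ so as to maximize $\Delta:=|\det(v_1,\dots,v_n)|$, which is positive because $S$ is open. The simplex with vertices $0,v_1,\dots,v_n$ lies in $\overline S$, so $\vol(S)\ge\Delta/n!$. By Cramer's rule and the maximality of $\Delta$, every $x\in\overline S$ has the form $\sum_it_iv_i$ with $|t_i|\le1$. The open set
\[
G:=\Big\{g\in\R^n:\sum_{i=1}^n|g\cdot v_i|<\eps\Big\}
\]
has volume $(2\eps)^n/(n!\,\Delta)$. For $g\in G$, the convex function $h(x)-g\cdot x$ vanishes at $0$ and is positive on the boundary of $S$, where $h=\eps$. It thus has a local, and hence global, minimum at a point of $S$. At that point, $g$ is a subgradient of $h$.

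\end{document}
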